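# How Small Can a Sketch Be and Still Detect Strong Ties?

Claude

*Autonomous unpublished manuscript*

## Abstract

Rotabi, Kamath, Kleinberg and Sharma showed that squares are a good feature for detecting strong ties, and explained this with two planted community models. For very large graphs they proposed estimating the feature from small neighborhood sketches. We determine how far that proposal can be pushed in their models.

Suppose a node has about $\lambda$ strong ties in each of its communities, which have size $\Theta(\lambda^2)$, and about $d$ weak ties, where $\lambda\to\infty$ and $\lambda\le d=n^{o(1)}$. No ties are labeled. In each of a fixed number $R$ of rounds, every node shows one sketch to all its neighbors, and afterwards it classifies its own edges. We prove that the sketch size needed is, up to logarithmic factors,
$$\max\left\{1,\; d/\lambda^{3-2^{2-R}}\right\}.$$
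Below this size, no choice of sketches and classifier does asymptotically better than guessing. Above it, a simple rule has precision and recall tending to one. The lower bound rests on showing that one round can at most square the effective number of informed nodes in a community.

## 1 Introduction

Strong ties tend to lie on short cycles, and weak ties tend not to. Rotabi et al. [16] found on Twitter data that squares carry useful information beyond that in triangles. They supported this with planted models in which communities have $c$ members and edge density $\rho/\sqrt c$. A node then has about $\lambda=\rho\sqrt c$ strong ties per community, and a strong tie lies on order $\lambda$ squares.

Counting the squares on every edge exactly means moving whole adjacency lists around the graph. The appendix of [16] therefore suggests replacing each list by a HyperLogLog sketch, and offers this as a heuristic without guarantees. We ask whether any sketch, of any design, can keep the signal that the planted models provide.

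**Sketch-based strong tie detection.** In the heuristic, each node publishes a summary of its neighborhood. An edge is then scored at one endpoint, from the summaries of that endpoint's neighbors. We allow arbitrary $B$-bit summaries and an arbitrary classifier. We also allow $R$ rounds, in which new summaries are computed from the neighbors' earlier ones. This class includes message-passing neural networks with random input features and $B$-bit node states.

**Trading rounds for bits.** Let $d$ be the expected number of weak ties per node, with $\lambda\le d=n^{o(1)}$. For fixed $R$ and unlabeled ties, we show that both planted models of [16] have the threshold
$$B_R=d/\lambda^{3-2^{2-R}},$$
up to logarithmic terms.

| Rounds $R$ | 1 | 2 | 3 | 4 | limit |
|---|---|---|---|---|---|
| $B_R$ | $d/\lambda$ | $d/\lambda^{2}$ | $d/\lambda^{5/2}$ | $d/\lambda^{11/4}$ | $d/\lambda^{3}$ |

The analysis in [16] takes $c$ and $d$ both of order $\ln n$. With those parameters, every one-round method with $o(\sqrt c/\ln c)$ bits is asymptotically useless, including the HyperLogLog heuristic. Two rounds succeed with any $B\gg\ln^2c$.

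With sketches of size polylogarithmic in $c$, two rounds tolerate noise up to the Kesten–Stigum scale $d\approx\lambda^2$, and three rounds go past it. No fixed number of rounds reaches $d=\lambda^3$. In contrast, one round of unrestricted sketches handles every $d$ in our range.

**The role of squaring.** The exponent has a simple informal explanation. In round one a node can name about $B$ of its $d$ neighbors, so about $k=\lambda^3B/d$ strong ties per community get named. A node that hears the same name from two neighbors has found a cycle, and can repeat the name. At density $\rho/\sqrt c$, this turns $k$ informed nodes into about $k^2$. The process covers the community when $k^{2^{R-1}}\approx c$.

The main work is to prove that nothing is faster. Sketches need not be lists of names, and they could spread a little information over every node. We therefore measure progress by the number of nodes whose messages can be replaced with independent samples without detection. We then show that this measure obeys the same recursion.

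Section 3 defines the task and the algorithms. Section 4 gives the models, theorems and proofs.

## 2 Related Work

Our question touches three areas: recovery of planted structure, neighborhood sketches, and lower bounds in distributed computing.

Ding et al. [7] find information-theoretic thresholds for recovering strong ties in a small-world model. For block models with more than $\sqrt n$ communities, Chin et al. [6] and Carpentier et al. [4] show that walk and motif counts recover communities below the Kesten–Stigum threshold. These works do not restrict communication.

HyperLogLog [10] and MinHash sketches, propagated over several rounds, underlie the link predictors of Chamberlain et al. [5]. Pagh, Stöckel and Woodruff [15] bound the size of summaries for estimating set intersections. Such bounds do not rule out classifying edges by some other statistic. Loukas [14] transfers worst-case distributed lower bounds, such as the one for four-cycles in [8], to graph neural networks.

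The closest work in technique concerns distributed triangle detection. One-round lower bounds appear in [1, 9]. Assadi and Sundaresan [2] prove that $\Omega(\log\log n)$ rounds are needed, and a recent preprint [17] gives a nearly logarithmic bound. These results allow a different message on each edge, which we do not, and they use specially built instances. We borrow their idea that a few important neighbors can hide among many others. Our lower bound must also cover sketch sizes at which some nodes do find cycles, so it has to control how quickly these discoveries spread. We know of no earlier matching trade-off between rounds and sketch size for these models.

We use three other existing ideas. The factorization in Lemma 1 is the dynamic cavity method (see Kanoria and Montanari [13]). Lemma 3 uses the cut-and-paste identity of Bar-Yossef et al. [3]. The algorithm is two-neighbor bootstrap percolation, analyzed on random graphs by Janson et al. [12].

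## 3 Methods

### 3.1 Prediction Task

As in the theoretical part of [16], we are given a graph whose edges are strong or weak, and all the labels are hidden. Each node $u$ must label each incident edge $(u,v)$. Define
$$\mathrm{TPR}=\Pr[u\text{ calls }(u,v)\text{ strong}\mid (u,v)\text{ is a strong edge}],$$
and define $\mathrm{FPR}$ in the same way for a weak edge. If $\mathrm{TPR}-\mathrm{FPR}\to0$, then accuracy on a balanced test set tends to $1/2$.

### 3.2 Prediction Algorithms

Each node $u$ has an independent uniform *tag* $\xi_u\in[0,1]$, which supplies its name and its random bits. Its *history* after round $t$ is
$$\tau_u^t=(\xi_u,M_u^1,\dots,M_u^t),\qquad M_u^i\in\{0,1\}^B.$$
Its *view* consists of its own history and the multiset of its neighbors' histories. In particular, the neighbors' tags are seen for free.

An *$(R,B)$-scheme* computes $M_u^t$ from the view of $u$ after round $t-1$, for $t=1,\dots,R$. It then labels $(u,v)$ using the final view of $u$ together with $\tau_v^R$. The rules are the same at all nodes. Otherwise they are arbitrary measurable functions, and may depend on all model parameters. Shared randomness, such as a hash function, can be fixed by averaging, so the lower bounds cover it.

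Our upper bound uses the following *relay scheme*, with parameters $\sigma,f,\ell$. From its tag, a node derives an identifier of $O(\log d)$ bits and a coin that makes it a *seed* with probability $\sigma$. It also derives one forwarding coin of bias $f$ for each possible identifier. A sketch is a list of identifiers other than the node's own, truncated to length $\ell$.

- In round 1, a node lists each adjacent seed for which its forwarding coin succeeds.
- In round $t\ge2$, it lists each identifier that at least two of its neighbors listed in round $t-1$.
- Finally, $u$ calls $(u,v)$ strong if some identifier other than its own has been listed, in any rounds, both by $v$ and by another neighbor of $u$.

## 4 Theoretical Modeling

### 4.1 Graph Models

Fix $\rho>0$ and let $c$ divide $n$. Put $p=\rho/\sqrt c$ and $\lambda=pc$. Throughout, as $n\to\infty$, we assume
$$c\to\infty,\qquad \lambda\le d=n^{o(1)}.$$

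**Single planted model.** Partition the nodes uniformly at random into groups of size $c$. Each group joins each pair of its members with probability $p$, and these edges are strong. Each pair with no common group is joined with probability $d/n$, and these edges are weak. All choices are independent.

**Double planted model.** Do the same with two independent partitions, so that each node has two groups.

These are the models of [16], with $c$ and $d$ left free.

**Local structure.** Define a random rooted graph $\mathcal T$ recursively. Every node belongs to one group (two in the double model), and each new group is filled with new nodes and carries a copy of $G(c,p)$. Every node also receives $\mathrm{Poisson}(d)$ weak edges to new nodes. In $\mathcal T$, every cycle lies inside a group.

The label of $(u,v)$ depends only on the tagged graph within distance $R+1$ of $u$. Exploring groups and weak edges to this depth reveals a set of nodes whose expected squared size is $d^{O(R)}$. When $d^R=n^{o(1)}$, the exploration can therefore be coupled with $\mathcal T$ up to error $n^{-1+o(1)}$. This error covers both repeated nodes and the Poisson approximation.

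We work in $\mathcal T$ from now on. Let $[c]$ be a group containing the root, and let $H\sim G(c,p)$ be its graph. A strong edge is a fixed pair of $[c]$ conditioned to lie in $H$. A weak edge joins the roots of two independent copies of $\mathcal T$.

### 4.2 Theoretical Analysis

The following theorems hold in both models, under the assumptions of Section 4.1.

**Theorem 1.** *Fix $R\ge1$. If $(B+\ln c)\ln c=o(B_R)$, then every sequence of $(R,B)$-schemes has $\mathrm{TPR}-\mathrm{FPR}\to0$.*

**Theorem 2.** *Fix $R\ge1$. If $(B_R+\ln c)\ln d=o(B)$, then the relay scheme with suitable parameters is an $(R,B)$-scheme with $\mathrm{TPR}\to1$ and $\mathrm{FPR}=o(1/d)$.*

**Theorem 3.** *Let $R$ depend on $n$, with $d^R=n^{o(1)}$. If $R^2(RB+\ln c)=o(d/\lambda^3)$, then every sequence of $(R,B)$-schemes has $\mathrm{TPR}-\mathrm{FPR}\to0$.*

In Theorem 2 a node makes $o(1)$ false positives in expectation, so precision also tends to one. We prove Theorem 2 first and then Theorem 1. Theorem 3 is proved in the appendix. "Whp" means with probability tending to one.

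#### 4.2.1 The Relay Scheme

*Proof of Theorem 2.* Let $\omega\to\infty$ slowly, with $\omega\le\ln c$. For $R=1$ take $\sigma=\omega/\lambda$ and $f=1$. For $R\ge2$ take
$$\sigma=\omega/c,\qquad f=\min\{1,\ \omega\lambda^{2^{2-R}-1}\}.$$
In both cases $d\sigma f=O(\omega^2B_R)$. Let $\ell$ be a large constant times $\omega^2B_R+\ln c$. If $\omega$ grows slowly enough, a list fits in $B$ bits.

With identifiers of $O(\log d)$ bits, all nodes within distance $R+1$ of $[c]$ have distinct identifiers, except with probability $O(d^{-2})$. We assume that they do.

**False positives.** If $z$ lists $w$, then no third node separates $z$ from $w$. In round 1 this holds because they are adjacent. In later rounds it follows by induction, since a third node differs from at least one of the two neighbors from which $z$ heard $w$.

Now suppose two neighbors of a node $z\ne w$ have listed $w$. Both reach $w$ without passing through $z$. So their edges to $z$ lie on a common cycle, and hence inside one group. This shows that no weak edge is called strong.

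The node $w$ also belongs to that group. Otherwise a single member would separate $w$ from all other members, and therefore from one of the two neighbors.

**List lengths.** Whp all members of $[c]$ have degree $O(d)$. Their first lists then have mean length $O(\omega^2B_R)$. Their later lists contain only seeds of their own groups, and the mean number of these is at most $2\omega$. By Chernoff and union bounds, whp no list in $[c]$ is truncated.

**True positives.** Condition on $(u,v)\in H$. Whp, $u$ and $v$ each have at most $2\lambda$ neighbors in $H$, of which at least $\lambda/2$ are *private*, meaning neither equal nor adjacent to the other endpoint. Recall that $p\lambda=\rho^2$.

*Case $R=1$.* Whp $\Omega(\omega)$ private neighbors of $v$ are seeds. Independently, each is adjacent to a private neighbor of $u$ with probability bounded away from zero. So whp one of them is listed by $v$ and by another neighbor of $u$.

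*Case $R=2$.* Here $f=1$. Whp the group has $\Omega(\omega)$ seeds adjacent to neither $u$ nor $v$. Independently, with probability bounded away from zero, each is adjacent to two private neighbors of $v$ and one of $u$. Such a seed is listed by $v$ in round 2 and by another neighbor of $u$ in round 1.

*Case $R\ge3$.* Whp the group has a seed $w\notin\{u,v\}$. Split the other $c-3$ members into nearly equal parts $C_1,\dots,C_{R-1}$. Let $U_1$ be the set of nodes in $C_1$ that are adjacent to $w$ and forward it. Let $U_{t+1}$ be the set of nodes in $C_{t+1}$ with at least two neighbors in $U_t$. All nodes of $U_t$ list $w$ in round $t$.

Each step examines new pairs. So, given $|U_t|\ge2$, the size $|U_{t+1}|$ is binomial with mean $\Omega(\min\{c,|U_t|^2\})$. By induction, whp
$$|U_t|=\Omega\big(\omega\lambda^{2^{1+t-R}}\big)\qquad(1\le t\le R-1).$$
In particular $p|U_{R-1}|\to\infty$. Whp both $u$ and $v$ have two neighbors in $U_{R-1}$. Then $v$ lists $w$ in round $R$, and $u$ calls the edge strong. ∎

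#### 4.2.2 The Influence of One Neighbor

Fix any scheme with $B\ge1$, and put
$$\beta=(RB+\ln c)/d.$$
The implied constants in this subsection are absolute. We use three standard facts.

- The Hellinger distance $h(P,P')=\|\sqrt P-\sqrt{P'}\|_2$ bounds total variation and does not increase on taking marginals. Its square is subadditive over products.
- For a unit vector $y$ and any $z\ne0$,
$$\big\|y-z/\|z\|\big\|\le2\|y-z\|.\tag{1}$$
- (Efron–Stein; see [11].) If $Z$ is a Hilbert-valued function of independent variables, and $Z_i$ does not depend on the $i$th variable, then $E\|Z-EZ\|^2\le\sum_iE\|Z-Z_i\|^2$.

Let $\mathcal S_t$ be the space of $t$-round histories. Densities on it are taken with respect to Lebesgue measure times counting measure, and $\pi_t$ is the density of $\tau^t_u$. We write $+$ for multiset union, and omit round indices when they are clear.

Deleting the edges of $H$ splits $\mathcal T$ into $c$ independent, identically distributed rooted graphs. We call these the members' *environments*. In the double model, the second group of $u$ is part of its environment. Let $a_u$ be the multiset of histories of the $H$-neighbors of $u$.

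A node *plays* a history if it shows that tag and those sketches regardless of what it hears. Define three quantities.

- $K(s\mid a)$ is the probability that the root of an environment, given the tag in $s$, produces $s$ when it has extra neighbors playing the histories in $a$.
- $Q_t(x\mid s)$ is the density of the history of the root of $\mathcal T$ when it has one extra neighbor playing $s$.
- $Q^*(\mathrm da\mid s)$ is the law of $a_u$ when $u$ plays $s$.

In each case, the output through round $t$ depends on the played histories only through round $t-1$. Writing $sM$ for $s$ extended by the sketch $M$, we have $\sum_MK(sM\mid a)=K(s\mid a)$.

**Lemma 1.**

*(a) Given $H$ and $\tau^{t-1}=(\tau_u^{t-1})_{u\in[c]}$, the sketches $M_u^t$ are independent, with laws $K(\tau_u^{t-1}M\mid a_u)/K(\tau_u^{t-1}\mid a_u)$. Also $E[1/K(\tau_u^t\mid a_u)]\le2^{tB}$.*

*(b) For $s\in\mathcal S_t$ there is a function $0\le g_s\le1$ with $K(s\mid a)=E\,g_s(a+W)$. Here $W$ is a Poisson process of intensity $d\cdot Q_{t-1}(\cdot\mid s)$, or equally $d\cdot Q_t(\cdot\mid s)$ with the last round ignored.*

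*(c) The law of $(\tau_u,a_u)$ is $P=K(s\mid a)\,\mathrm ds\,Q^*(\mathrm da\mid s)$. If $u$ is joined to the root $v$ of an independent copy of $\mathcal T$, then $(\tau_u,a_u,\tau_v)$ has law*
$$P^+=K(s\mid a+x)\,Q(x\mid s)\,\mathrm ds\,Q^*(\mathrm da\mid s)\,\mathrm dx,$$
*and $(\tau_u,\tau_v)$ has density $J(s,x)=Q(s\mid x)Q(x\mid s)$.*

*(d) Given $\tau_u$ and the histories of the neighbors of $u$ outside its environment, the law of that environment depends only on $\tau_u$ and the multiset of those histories. This conditional law is the same in both graphs of (c).*

*Proof.* Cut the graph into pieces, and prescribe a history for each node that has a neighbor in another piece. Run each piece alone, with its outside neighbors playing their prescribed histories. By induction on rounds, the real run produces the prescribed histories exactly when every piece produces its own. In that case the runs agree everywhere. For independent pieces, the probabilities multiply.

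Cutting along $H$ shows that $\tau^t$ has density $\prod_uK(\tau_u^t\mid a_u)$ given $H$. This gives the first claim of (a). The reciprocal of the conditional probability of a realized sketch has conditional mean at most $2^B$, which gives the second.

Cutting the weak edges at $u$ gives (b). The function $g_s$ is the indicator that its argument makes $u$ produce $s$. In the double model we add the neighbors from the second group of $u$, run with $u$ playing $s$, and average over them. Cutting off the environment of $u$, or cutting the edge $(u,v)$, gives (c) and (d). ∎

The next lemma says that one extra point is hard to notice among $d$ decoys.

**Lemma 2.** *Let $Q$ be a probability measure, let $W$ be Poisson with intensity $d\cdot Q$, and let $0\le g\le1$. Put $k=Eg(W)$ and $k(x)=Eg(W+x)$. Then*
$$\int\big(\sqrt{k(x)}-\sqrt k\big)^2Q(\mathrm dx)\le\frac{k\ln(1/k)}d.$$

*Proof.* The Mecke formula states that
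$$E\Big[g(W)\sum_{x\in W}\zeta(x)\Big]=d\int\zeta(x)k(x)\,Q(\mathrm dx)$$
for bounded $\zeta$. If $k=0$, it gives $k(x)=0$ almost everywhere. Otherwise put $y(x)=k(x)/k$. Jensen's inequality under the law of $W$ tilted by $g/k$ gives
$$d\int\zeta y\,\mathrm dQ\le\ln E\Big[\frac{g(W)}k\,e^{\sum_{x\in W}\zeta(x)}\Big]\le\ln\frac1k+d\int(e^\zeta-1)\,\mathrm dQ.$$
Take $\zeta=\ln\max\{y,\eta\}$ and let $\eta\downarrow0$. This yields $d\int(y\ln y-y+1)\,\mathrm dQ\le\ln(1/k)$. Finally, $y\ln y-y+1\ge(\sqrt y-1)^2$. ∎

The decoys react to what the node has said, so their law depends on its history. This dependence is weak.

**Lemma 3.** *For each $t\le R$, we have $\int h^2(Q_t(\cdot\mid s),\pi_t)\,\pi_t(\mathrm ds)\le9\beta$ and $h(P^+,P\otimes\pi_t)\le4\sqrt\beta$.*

*Proof.* Let $P'$ be the law that draws $(s,a)$ from $P$ and then $x$ from $Q(\cdot\mid s)$. Lemmas 1 and 2, followed by Jensen's inequality, give
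$$h^2(P^+,P')\le\frac1dE\ln\frac1{K(\tau_u\mid a_u)}\le\beta.$$
Put $J_1=\pi(s)Q(x\mid s)$ and $J_2=\pi(x)Q(s\mid x)$. Taking marginals gives $h(J,J_1)\le\sqrt\beta$, and by symmetry $h(J,J_2)\le\sqrt\beta$.

Pointwise, $J\cdot(\pi\otimes\pi)=J_1J_2$. Hence $h(J,\pi\otimes\pi)=h(J_1,J_2)\le2\sqrt\beta$. It follows that $h(J_1,\pi\otimes\pi)\le3\sqrt\beta$, which is the first claim. Since $h(P',P\otimes\pi)=h(J_1,\pi\otimes\pi)$, the second claim follows too. ∎

We will need an influence bound for *every* multiset $a$, however unlikely. For this we smooth the transition law. Let $\kappa=2^{-RB}c^{-2}$. For $s\in\mathcal S_{t-1}$, define vectors indexed by $M\in\{0,1\}^B$:
$$V(s,a)_M=\sqrt{K(sM\mid a)+\kappa2^{-B}},\qquad \phi_t(s,a)=\frac{V(s,a)}{\|V(s,a)\|}.$$
Drawing a sketch *from* a nonnegative unit vector means using its squared coordinates as probabilities.

**Lemma 4.**

*(a) The total variation distances between the laws in Lemma 1(a) and those given by $\phi_t(\tau_u^{t-1},a_u)$, summed over $u\in[c]$ and $t\le R$, have expectation at most $1/c$.*

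*(b) There is a function $b_t$ with $\int b_t\,\mathrm d\pi_{t-1}=O(\beta)$ such that, for all $s$ and $a$,*
$$\int\|\phi_t(s,a+x)-\phi_t(s,a)\|^2\,\pi_{t-1}(\mathrm dx)\le b_t(s).$$

*Proof.* Write $k=K(s\mid a)$ and $k_M=K(sM\mid a)$, so that $\|V(s,a)\|^2=k+\kappa$. The smoothed law mixes the true law with the uniform law, giving the latter weight at most $\kappa/k$. By Lemma 1(a), the expectation in (a) is at most $c\kappa\sum_t2^{(t-1)B}\le1/c$.

For (b), call the integrand $\Delta(x)$. By (1),
$$\Delta(x)\le\frac4{k+\kappa}\sum_M\Big(\sqrt{K(sM\mid a+x)}-\sqrt{k_M}\Big)^2.$$
The measure $Q=Q_{t-1}(\cdot\mid s)$ does not depend on $M$. So Lemma 2 gives
$$\int\Delta\,\mathrm dQ\le\frac{4\sum_Mk_M\ln(1/k_M)}{d(k+\kappa)}\le\frac{4k\,(B+\ln(1/k))}{d(k+\kappa)}=O(\beta),$$
where the last step uses $k\ln(1/k)\le k\ln(1/\kappa)+\kappa$.

Now $\Delta\le2$ and $\pi\le2Q+2(\sqrt\pi-\sqrt Q)^2$. We may therefore take $b_t(s)=O(\beta)+4h^2(Q_{t-1}(\cdot\mid s),\pi_{t-1})$, and Lemma 3 bounds its integral. ∎

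#### 4.2.3 The Squaring Step

In this subsection $R$ is fixed. We write $Y=O_P(y)$ if $\limsup\Pr[Y>Cy]\to0$ as $C\to\infty$. Such a bound survives a change of $o(1)$ in total variation.

To *resample* a set $A\subseteq[c]$ from a law $\mu$, replace the histories in $A$ by independent draws from $\mu$, and redraw every pair of $H$ that meets $A$. All other histories stay as they are.

Call round $t$ *$m$-resamplable* if there is a law $\mu\le3\pi_t$ such that resampling any $A$ with $|A|\le m$ changes the law of $(H,\tau^t)$ by $o(1)$ in total variation, uniformly in $A$. Informally, fewer than $c/m$ members are informed.

It is enough to check one set $A$ of size $m$. The members are exchangeable, and the resampled law is invariant under resampling subsets of $A$.

The next lemma is the core of the proof. A random neighborhood might contain an informed node with probability about $\lambda/m$. The lemma shows that only the square of this probability matters. The reason is that Lemma 4 hides any single history drawn from $\pi$, whether or not it is informed.

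**Lemma 5.** *Suppose round $t-1$ is $m$-resamplable with law $\mu$, where $4\lambda\le m=o(c)$. Write $\tau=\tau^{t-1}$. Independently, let $\tau'$ have law $\mu^{\otimes c}$, and let $N$ contain each member of $[c]$ independently with probability $p$. Write $\tau_N$ for the multiset of histories in $N$, and put $\bar\phi(s)=E\,\phi_t(s,\tau'_N)$. Then*
$$D(\tau):=E_N\int\|\phi_t(s,\tau_N)-\bar\phi(s)\|^2\mu(\mathrm ds)=O_P(\varepsilon),\qquad \varepsilon=\lambda\beta+\frac{\lambda^2\ln c}{m^2}.$$

*Proof.* View $\Phi(a)=\phi_t(\cdot,a)$ as an element of the vector-valued space $L^2(\mu)$. Set $F(a,x)=\|\Phi(a+x)-\Phi(a)\|^2\in[0,2]$. By Lemma 4(b) and $\mu\le3\pi$,
$$\sup_a\int F(a,x)\,\pi(\mathrm dx)=O(\beta),\qquad \sup_a\int F(a,x)\,\mu(\mathrm dx)=O(\beta).\tag{2}$$
Define the influence of $v$ to be $r_v=E_NF(\tau_{N\setminus v},\tau_v)$. Also let $\bar r(x)=EF(W',x)$, where $W'$ is Poisson with intensity $\lambda\mu$. Put $L=\lfloor m/(2\lambda)\rfloor$ and $\theta=8\ln c/L$.

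**Step 1: whp, $r_v\le4\bar r(\tau_v)+\theta$ for every $v$.**

Form disjoint sets $N_1,\dots,N_L$ as follows. Each member independently joins $N_i$ with probability $p$ for each $i$, and joins none with probability $1-Lp$. The union $A$ has size at most $m$ whp. Put $X_v=\sum_iF(\tau_{N_i\setminus v},\tau_v)$. We claim that whp
$$X_v\le2L\bar r(\tau_v)+4\ln c\quad\text{for all }v\notin A.\tag{3}$$

By resampling, we may replace each $\tau_{N_i}$ with $\tau'_{N_i}$. The law of $|A|$ is within $Lp=o(1)$ of $\mathrm{Poisson}(L\lambda)$, and $A$ is split uniformly among the $L$ sets. So we may further replace these multisets with $L$ independent copies of $W'$, independent of $\tau$.

Given $\tau$, each $X_v$ is now a sum of independent terms in $[0,2]$, with total mean $L\bar r(\tau_v)$. Thus $Ee^{X_v/2}\le e^{L\bar r(\tau_v)}$. Each inequality in (3) fails with probability at most $c^{-2}$, which proves the claim.

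Return to the original law and condition on $\tau$. Then $X_v=\sum_iG(N_i)$, where $G$ takes values in $[0,2]$ and has mean $r_v$. The indicators of $w\in N_1$ and $w\in N_2$ have correlation $-p/(1-p)$. Expanding $G$ in the $p$-biased Fourier basis gives
$$\mathrm{Cov}(G(N_1),G(N_2))=\sum_{S\ne\emptyset}\hat G(S)^2\Big(\frac{-p}{1-p}\Big)^{|S|}\le\frac p{1-p}\mathrm{Var}\,G.$$
Since $Lp\to0$ and $\mathrm{Var}\,G\le2r_v$, we obtain $\mathrm{Var}\,X_v\le4Lr_v$.

Suppose $\tau$ has a node $v$ with $r_v>4\bar r(\tau_v)+\theta$. By Chebyshev's inequality, with conditional probability at least $1-2/\ln c-Lp$ we have both $X_v>Lr_v/2$ and $v\notin A$. This violates (3). Hence such $\tau$ have probability $o(1)$.

**Step 2: the average $y=c^{-1}\sum_v\min\{r_v,\theta\}$ is $O_P(\beta+\theta/m)$.**

Now let $A$ be a uniform set of size $m$. After resampling $A$, each $\tau_v$ with $v\in A$ has law $\mu$ and is independent of the other histories. So $Er_v=O(\beta)$ by (2). Therefore $\sum_{v\in A}r_v=O_P(m\beta)$, and this bound also holds under the original law.

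Given $\tau$, the sum $\sum_{v\in A}\min\{r_v,\theta\}$ has mean $my$ and variance at most $m\theta y$. If $my\ge8\theta$, it is at least $my/2$ with probability at least $1/2$. Consequently
$$\Pr\big[y>\max\{8\theta/m,\,2C\beta\}\big]\le2\Pr\Big[\sum_{v\in A}r_v\ge Cm\beta\Big],$$
which proves Step 2.

**Step 3: variance and bias.**

Let $\hat\Phi=E_N\Phi(\tau_N)$. By (2), $E\,\bar r(\tau_v)=O(\beta)$. Efron–Stein and Steps 1 and 2 show that, whp,
$$E_N\|\Phi(\tau_N)-\hat\Phi\|^2\le p\sum_vr_v\le4p\sum_v\bar r(\tau_v)+\lambda y=O_P(\varepsilon).\tag{4}$$
By Markov's inequality given $\tau$, also $\|\Phi(\tau_N)-\hat\Phi\|^2=O_P(\varepsilon)$.

Efron–Stein and (2) likewise give $E\|\Phi(\tau'_N)-\bar\phi\|^2=O(\lambda\beta)$. Since $|N|\le m$ whp, the laws of $\tau_N$ and $\tau'_N$ are within $o(1)$. So $\|\Phi(\tau_N)-\bar\phi\|^2=O_P(\varepsilon)$.

The triangle inequality now gives $\|\hat\Phi-\bar\phi\|^2=O_P(\varepsilon)$. Finally, $D(\tau)$ is the sum of this squared bias and the variance in (4). ∎

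**Lemma 6.** *Under the hypotheses of Lemma 5, if $1\le m'\le m$ and $m'\varepsilon\to0$, then round $t$ is $m'$-resamplable.*

*Proof.* Fix $A$ of size $m'$. Resample $A$ after round $t-1$, and then let each $u$ draw its next sketch from $\phi_t(\tau_u,a_u)$. By the hypothesis and Lemma 4(a), the result is within $o(1)$ of the real law of $(H,\tau^t)$.

Let $Y$ consist of $H-A$ and the histories outside $A$ after round $t-1$. We approximate each $\phi_t(\tau_u,a_u)$ by a vector $z_u$. There are two cases.

**$u$ is outside $A$.** Let $z_u=E[\phi_t(\tau_u,a_u)\mid Y]$. Given $Y$, each node of $A$ independently adds a draw from $\mu$ to $a_u$ with probability $p$. Efron–Stein and Lemma 4(b) bound the conditional variance by $3m'p\,b_t(\tau_u)$. Summed over $u\notin A$, the expected squared error is $O(m'\lambda\beta)=o(1)$.

**$u$ is inside $A$.** Let $z_u=\bar\phi(\tau_u)$. Given the other histories, $\tau_u$ has law $\mu$, and its neighborhood is an independent $p$-random subset of $[c]\setminus u$. Let $D_u$ be the conditional mean of the squared error. Then $D_u\le D(\tau)/(1-p)\le2D(\tau)$.

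Apply Markov's inequality to the errors restricted to the events $\{D_u\le2C\varepsilon\}$. The sum of squared errors over $A$ exceeds any fixed $\eta>0$ with probability at most
$$\Pr[D(\tau)>C\varepsilon]+2Cm'\varepsilon/\eta.$$
By Lemma 5, this sum tends to zero in probability.

Now let each $u$ draw its sketch from $z_u/\|z_u\|$ instead. By (1) and the subadditivity of $h^2$, this changes the joint law by $o(1)$. In the new law, the $t$-round histories in $A$ are independent with a common density $\mu'$. These histories, the pairs meeting $A$, and the remaining data are mutually independent. So the new law is invariant under resampling $A$ from $\mu'$.

It remains to arrange the bound by $3\pi_t$. Let $Z=\{\mu'>2\pi_t\}$. We claim that $m'\mu'(Z)\to0$. If not, then along a subsequence there are a fixed $\delta\in(0,1/2]$ and sets $Z'\subseteq Z$ with $\mu'(Z')=\delta/m'$, since $\mu'$ has no atoms. Consider the event that some history in $A$ lies in $Z'$. Its probability is at least $1-e^{-\delta}\ge3\delta/4$ in the new law, and at most $m'\pi_t(Z')\le\delta/2$ in the real law. This is a contradiction.

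Conditioning $\mu'$ on the complement of $Z$ therefore changes the new law by $o(1)$. The resulting density is at most $3\pi_t$ for large $n$. ∎

#### 4.2.4 From Resampling to Classification

**Lemma 7.** *Let $R$ be arbitrary. Suppose that $\beta\to0$, and that resampling one node from some law $\mu$ changes the law of $(H,\tau^R)$ by $o(1)$. Then $\mathrm{TPR}-\mathrm{FPR}\to0$ in $\mathcal T$.*

*Proof.* Suppose $u$ has history $s$, and its neighbors outside its environment have histories $a+x$. Let $\Psi(s,a,x)$ be the conditional probability that $u$ calls the edge to $x$ strong. By Lemma 1(d), one function $\Psi$ serves for both kinds of edge. Lemma 3 gives
$$\mathrm{FPR}=E_{P^+}\Psi=E_{P\otimes\pi}\Psi+o(1).$$

For strong edges, fix $v\in[c]$. By exchangeability,
$$\mathrm{TPR}=E\Big[\frac1{(c-1)p}\sum_{u:\,(u,v)\in H}\Psi(\tau_u,\,a_u-\tau_v,\,\tau_v)\Big].$$
The bracket is at most $\deg_H(v)/((c-1)p)$, which has bounded second moment both before and after resampling $v$. So resampling $v$ changes the expectation by $o(1)$.

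After resampling, the expectation equals $E\Psi(\tau_u,a'_u,x)$ for a fixed $u\ne v$. Here $x\sim\mu$ is independent, and $a'_u$ is $a_u$ with any contribution from $v$ removed. We have $a'_u=a_u$ with probability $1-p$, and $\mu$ is within $o(1)$ of $\pi$. Hence $\mathrm{TPR}=E_{P\otimes\pi}\Psi+o(1)$. ∎

*Proof of Theorem 1.* Choose $\omega\to\infty$ with $\omega\le\ln c$ and $\omega(B+\ln c)\ln c=o(B_R)$. Set
$$m_t=\big\lfloor\omega\,\lambda^{2-2^{1+t-R}}\ln c\big\rfloor\qquad(0\le t\le R).$$
This sequence decreases, and it satisfies $m_0=o(c)$, $m_{R-1}\ge4\lambda$ and $m_R\ge1$. For $1\le t\le R$,
$$m_t\lambda\beta\le m_1\lambda\beta\le\frac{\omega(RB+\ln c)\ln c}{B_R}\to0,\qquad \frac{m_t\lambda^2\ln c}{m_{t-1}^2}=O(1/\omega)\to0.$$
Round 0 is $m_0$-resamplable, because the tags are independent of each other and of $H$. By Lemma 6 and induction, round $R$ is $m_R$-resamplable. Lemma 7 completes the proof. ∎

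### 4.3 Predicting a Single Edge

The experiments of [16] use precision at one: each node picks a single neighbor, and succeeds if that tie is strong. When the pick is made from the node's own view, this task needs one round fewer than labeling all edges.

**Corollary.** *Fix $R\ge1$ and assume the setting of Section 4.1. Each node picks a neighbor using its view after $R$ rounds of $B$-bit sketches. If $(B+\ln c)\ln c=o(B_{R+1})$, then precision at one tends to 0 for every method. If $(B_{R+1}+\ln c)\ln d=o(B)$, then it tends to 1 for some method.*

*Proof.* For the first claim, add a round in which each node publishes the first $\lceil\log_2c\rceil$ bits of the tag it picked. Enlarging $B$ to this length preserves the hypothesis. By the proof of Theorem 1, round $R+1$ is $1$-resamplable.

After resampling $v$, its published string is independent of its $H$-neighbors and their tags. So it matches one of those tags with probability at most $\lambda/c=o(1)$. In the double model, apply this to each of the two groups.

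For the second claim, run the first $R$ rounds of the $(R+1)$-round relay scheme. The proof of Theorem 2 shows, without using the conditioned edge, that whp $v$ hears an identifier other than its own from two neighbors. Both ties are strong, and $v$ picks either one. ∎

## 5 Conclusion

In the planted models of [16], with unlabeled ties and $\lambda\le d=n^{o(1)}$, the sketch size needed for any fixed number of rounds is now known up to logarithmic factors. A better one-round sketch cannot go below about $d/\lambda$ bits. Further rounds can save nearly a factor $\lambda^2$, and repeating any name heard twice attains the best possible exponent at every depth.

The bounds leave logarithmic gaps. They also do not cover methods that send different messages to different neighbors, or that use a sample of labeled strong ties. Labeled ties were available in the Twitter experiments, and it would be useful to know how many bits or rounds they are worth.

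## Appendix: A Growing Number of Rounds

*Proof of Theorem 3.* Since $c\lambda=\lambda^3/\rho^2$, the hypothesis says that $R^2c\lambda\beta\to0$. We compare the real process with an ideal one, in which the histories are independent of each other and of $H$.

Define their common densities $\mu_t$ recursively, starting from $\mu_0=\pi_0$. Call a history *heavy* if one of its prefixes $s\in\mathcal S_i$, possibly the whole history, has $\mu_i(s)>3\pi_i(s)$. Let $a^\circ$ consist of the non-heavy histories among $\mathrm{Bin}(c-1,p)$ independent draws from $\mu_{t-1}$. In round $t$, an ideal node with history $s$ draws its sketch from the normalization $\psi_t(s)$ of $E\,\phi_t(s,a^\circ)$. This defines $\mu_t$.

In the ideal process, Efron–Stein, Lemma 4(b) and (1) give
$$E\Big[\mathbf 1\{\text{no history is heavy after round }t-1\}\sum_u\|\phi_t(\tau_u,a_u)-\psi_t(\tau_u)\|^2\Big]=O(c\lambda\beta).$$
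Couple the two processes optimally, one round at a time. Stop after round $R$, or after the first round that produces a heavy ideal history. Until the first disagreement the states coincide. So we may bound the smoothing error under the real law by Lemma 4(a), and the remaining error under the ideal law. The coupling fails with probability at most
$$1/c+O\big(R\sqrt{c\lambda\beta}\big)=o(1).$$

We claim that $c\,\mu_R(\text{heavy})\to0$. If not, then along a subsequence it is at least some fixed $\delta\in(0,1/2]$. Consider the heavy histories that have no heavy proper prefix. For a suitable $t$, form a set $Z$ from all of those with fewer than $t$ rounds and some of those with exactly $t$ rounds, so that its total ideal mass is $\delta/c$.

With probability at least $1-e^{-\delta}\ge3\delta/4$, some ideal history enters $Z$. In that case some ideal history lies in $Z$ at the stopping round. In the real process, some history enters $Z$ with probability at most $\delta/3$. This contradicts the coupling bound.

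So whp the two processes agree through round $R$. The ideal law is invariant under resampling a node from $\mu_R$, and Lemma 7 applies. ∎
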